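# Exact Higher-Order Moment Matching by SVGD with a Nearly Minimal Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

With the bilinear kernel, Stein variational gradient descent (SVGD) fits the mean and covariance of a Gaussian target but cannot change the shape of its particle cloud. Liu and Wang [12] showed that full-rank fixed points for a polynomial kernel of degree $p$ match every Gaussian moment up to order $p+1$. We prove that the dynamics reaches such a fixed point, for the standard Gaussian target in continuous time, in two regimes.

First, fix $p\ge2$ and use the kernel $(1+\eta x^\top y)^p$, with $\eta$ below an inverse polynomial in the dimension $d$. Start from i.i.d. Gaussian particles with polynomially bounded mean, covariance and inverse covariance. For large $d$ and polynomially many particles $N\ge d^p(\log d)^{A(p)}$, the cloud converges exponentially, with high probability, to an exact equal-weight cubature rule of degree $p+1$. Full rank requires $N\ge\binom{d+p}{p}$, so this count is minimal up to logarithms. A wide Gaussian kernel matches the same moments to any inverse-polynomial accuracy at a prescribed time.

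Second, in fixed dimension and for large $N$, the Hermite version of the kernel gives exact matching from every initial law with finite entropy and finite $(p+1)$st moment.

## 1 Introduction and prior question

We begin with the question left by the bilinear theory and the reason its methods stop at order two. Precise statements are in Section 2.

SVGD moves particles along a kernelized Stein velocity [11]. For the kernel $1+x^\top y$ this velocity is affine, and for a Gaussian target the first two moments solve a closed equation [13]. The manuscript [20] uses this structure to identify the limit of the projected system for every $N\ge d+1$. The limiting cloud has the right mean and covariance and keeps its initial standardized shape. Its skewness and kurtosis are never corrected.

Kernels of higher degree are the natural remedy. For a Gaussian target, a fixed point of degree-$p$ SVGD integrates all polynomials of degree $p+1$ exactly, provided its feature matrix has full rank [12]. That theorem does not say whether the particles converge or whether their rank survives.

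**Open problem 1.1 (Dynamical moment matching).** For $p\ge2$, does finite-particle SVGD converge to a cloud that matches all Gaussian moments up to order $p+1$? Can it do so with about $\binom{d+p}{p}$ particles, the analogue of $d+1$?

There are two obstacles. The moment equations no longer close. Also, near the minimal count each particle travels almost $\sqrt d$, whereas moving each by order one can flatten the cloud into a hyperplane. Rank therefore cannot be protected by keeping the particles near their starting points.

For the standard Gaussian target we prove the following.

1. Both answers are yes, up to logarithms, for wide polynomial kernels and Gaussian initialization in high dimension.
2. Among exact rules in a ball of radius $2\sqrt d$, the limit is as close to the standardized initial sample as possible, up to logarithms.
3. A wide Gaussian kernel matches the same moments approximately at a prescribed time.
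4. In fixed dimension, the Hermite kernel reaches exact matching from non-Gaussian initial laws with finite entropy and finite $(p+1)$st moment.

## 2 Model and main results

Here we fix notation and state the four results.

Let $\gamma=\mathcal N(0,I_d)$. Write $\mathcal P_j$ for the polynomials of degree at most $j$, $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $h_\beta$ for the orthonormal Hermite polynomials. For a cloud $X=(X_1,\dots,X_N)$ put
$$\zeta_X=\frac1N\sum_i\delta_{X_i},\qquad |X|_N^2=\frac1N\sum_i|X_i|^2 .$$
SVGD with kernel $K$ and target $\gamma$ is
$$\dot X_i=v(X_i),\qquad v(x)=\int\{\nabla_yK(x,y)-yK(x,y)\}\,\zeta_X(dy).\tag{2.1}$$

A cloud is a *$j$-design* if $\zeta_X(P)=\gamma(P)$ for every $P\in\mathcal P_j$. Its Gram matrix is $G=G(X)=(\zeta_X(h_\alpha h_\beta))_{|\alpha|,|\beta|\le p}$. It has *full rank* if $G\succ0$.

**Theorem 2.1 (Exact matching near the rank threshold).** *For each $p\ge2$ there is $A=A(p)$ with the following property. For every $\kappa>p$ there are $B,c,d_0>0$, depending only on $p,\kappa$, such that the conclusions below hold whenever*
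$$d\ge d_0,\qquad d^p(\log d)^A\le N\le d^\kappa,\qquad 0<\eta\le d^{-B}.$$
*Let $X_i(0)=\mu_0+\Sigma_0^{1/2}Z_i$, where the $Z_i$ are i.i.d. with law $\gamma$, $|\mu_0|\le d^\kappa$, and $d^{-\kappa}I\preceq\Sigma_0\preceq d^\kappa I$. Run (2.1) with $K(x,y)=(1+\eta x^\top y)^p$. With probability at least $1-e^{-c\log^2d}$:*

*(i) The solution is global and converges to a full-rank $(p+1)$-design $X(\infty)$ in the ball of radius $2\sqrt d$.*

*(ii) For a deterministic $t_*\le2\eta^{-p}\log^2d$ and all $t\ge t_*$,*
$$\max_i|X_i(t)-X_i(\infty)|\le d^{-\kappa}e^{-c\eta^p(t-t_*)}.$$

*(iii) For some orthogonal matrix $O$,*
$$\frac1N\sum_i|X_i(\infty)-OZ_i|^2\le(\log d)^{A/2}\,\frac{d^{p+1}}N .$$

The argument also applies to the Gaussian kernel over a finite time interval.

**Theorem 2.2 (Wide Gaussian kernel).** *Keep the assumptions of Theorem 2.1 and take $K(x,y)=e^{-\eta|x-y|^2/2}$. With the same probability, at a deterministic time $t_*\le2\eta^{-p}\log^2d$,*
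$$|\zeta_{X(t_*)}(x^\beta)-\gamma(x^\beta)|\le d^{-\kappa}\qquad\text{for all }|\beta|\le p+1 .$$

The powers of $d$ in the particle count and in (iii) cannot be lowered.

**Proposition 2.3 (Sharpness).** *A full-rank cloud has $N\ge\binom{d+p}{p}$. Moreover, fix $p\ge2$ and $\kappa$, let $d$ be large, and let $1\le N\le d^\kappa$. With probability at least $0.9$, every $N$-point $(p+1)$-design $X$ in the ball of radius $2\sqrt d$ and every orthogonal $O$ satisfy*
$$\frac1N\sum_i|X_i-OZ_i|^2\ge c_p\min\{d,\;d^{p+1}/N\}.$$

The last result concerns non-Gaussian initial shapes. It uses
$$K_p^{\rm H}(x,y)=\sum_{|\alpha|\le p}h_\alpha(x)h_\alpha(y).$$
This kernel has the same feature space as the polynomial kernel, and it equals $1+x^\top y$ when $p=1$.

**Theorem 2.4 (Gaussianization).** *Fix $d\ge1$, $p\ge2$, and a law $\rho_0$ with $\mathrm{KL}(\rho_0\|\gamma)<\infty$. Take initial clouds whose empirical laws converge to $\rho_0$ in $W_2$ and have bounded absolute moments of order $p+1$. Run (2.1) with $K_p^{\rm H}$. There are $c,C,N_0>0$ such that, for $N\ge N_0$, the solution converges to a $(p+1)$-design and*
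$$G(X(t))\succeq cI,\qquad |X(t)-X(\infty)|_N\le Ce^{-ct}\qquad(t\ge0).$$
*The rate $c$ depends only on $d$, $p$ and $\mathrm{KL}(\rho_0\|\gamma)$. Furthermore $W_2(\zeta_{X(\infty)},\gamma)\le\delta_d(p)$, where $\delta_d(p)$ does not depend on $\rho_0$ and tends to zero as $p\to\infty$.*

An i.i.d. sample from such a $\rho_0$ qualifies almost surely if $\rho_0$ has a finite $(p+1)$st moment. With the bilinear kernel, by contrast, a non-Gaussian initial law leaves a fixed positive error [20, Corollary 2.7].

## 3 Proof overview

This section describes the argument and sets the conventions for Sections 4–7.

For small $\eta$, moments of order $k+1$ relax on the time scale $\eta^{-k}$. During this *stage* the lower moments are pinned, and the cloud follows a gradient flow among $k$-designs (Section 4). The difficulty is to keep $G$ invertible along these flows.

We use two implications that feed each other. If the driving polynomial has a small Hessian, the cloud is a Lipschitz function of the Gaussian data $Z$. Conversely, suppose the cloud is a Lipschitz function of $Z$ that commutes with rotations and nearly preserves radii. Symmetry then determines the relevant expectations, and concentration gives $G\approx I$ and a small Hessian for the nonradial part (Section 5). This does not require the particles to stay near $Z$.

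Section 6 controls the radial part and closes the loop. Section 7 shows that SVGD tracks the stages. Sections 8 and 9 prove Proposition 2.3 and Theorem 2.4 independently.

Put
$$\ell=\log d,\qquad T=\ell^2,\qquad \varepsilon=(d^p/N)^{1/2}\in[d^{-\kappa},\ell^{-A/2}].$$
We write $a\lesssim b$ for $a\le Cb$ and $a\preccurlyeq b$ for $a\le\ell^Cb$, with $C$ depending only on $p$. The symbol $\mathrm{poly}$ denotes $d^C$, where $C$ may change between occurrences and depends only on $p,\kappa$, never on $\eta$. The dimension is always large. We choose $A$ so that each of the finitely many quantities shown to be $\preccurlyeq\varepsilon$ is at most $\ell^{-3}$.

## 4 Polynomials near the sphere and the stage flows

We first collect polynomial estimates and then define the limiting dynamics.

For $g\in\mathcal P_j$, the Hermite expansion gives
$$\|g-\gamma(g)\|\le\|\nabla g\|\le\sqrt j\,\|g\|.\tag{4.1}$$
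Let $g_{\rm rad}$ be the average of $g$ over $O(d)$, and let $g_\perp=g-g_{\rm rad}$. These are orthogonal projections that preserve Hermite degree. Define
$$\omega(x)=1+\big||x|-\sqrt d\big|,\qquad \mathcal A=\{x:\omega(x)\le2\ell^3\},$$
$$[g]=\sup_{x\in\mathcal A}\big(\|\nabla^2g(x)\|_{\rm op}+d^{-1/2}|\nabla g(x)|\big)+d^{-1/2}\|g\| .$$

**Lemma 4.1 (Polynomial bounds).** *Let $j$ be bounded in terms of $p$.*

*(a) For a univariate polynomial $P(r)$ of degree at most $j$, three quantities are comparable uniformly in $d$: the norm of its coefficients in the variable $r-\sqrt d$, the mean $\mathbb E|P(|Z_1|)|$, and $(\mathbb EP(|Z_1|)^2)^{1/2}$.*

*(b) For $g\in\mathcal P_j$, we have $|g(x)|\lesssim d^{j/2}\omega(x)^j\|g\|$. If $g$ is radial, then $|g|+|\nabla g|+\|\nabla^2g\|_{\rm op}\preccurlyeq\|g\|$ on $\mathcal A$.*

*(c) If $j\ge2$ and $g$ is a standard Gaussian vector in $\mathcal P_j$, then $(\mathbb E[g]^q)^{1/q}\preccurlyeq d^{(j-1)/2}$ for $q=\ell^2$.*

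*Proof.* The variable $|Z_1|-\sqrt d$ converges to $\mathcal N(0,1/2)$ with all moments. Equivalence of norms in finite dimension gives (a).

The function $\sum_{|\beta|\le j}h_\beta(x)^2$ is radial and nonnegative, has degree $2j$, and has mean $\dim\mathcal P_j\lesssim d^j$. Apply (a) to it and use Cauchy–Schwarz to get the first part of (b). If $g(x)=P(|x|)$, the Hessian eigenvalues are $P''(r)$ and $P'(r)/r$, so (a) also gives the second part.

For $x\in\mathcal A$ and a unit vector $u$, both $\partial_u^2g(x)$ and $d^{-1/2}\partial_ug(x)$ have variance $\preccurlyeq d^{j-2}$, by (b) and (4.1). A $d^{-C}$-net of the pairs $(x,u)$ has $e^{O(d\ell)}$ points, and its discretization error is negligible for large $C$. A Gaussian union bound, together with $(\mathbb E\|g\|^q)^{1/q}\lesssim d^{j/2}$, proves (c). □

Fix $0\le k\le p$. If $k\le1$ or $G(X)\succ0$, define
$$f_X=\sum_{|\beta|=k+1}\zeta_X(h_\beta)h_\beta,\qquad F_X=f_X+Q_X,$$
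where $Q_X\in\mathcal P_k$ is the unique polynomial with $\gamma(Q_X)=0$ and
$$\zeta_X(\nabla F_X\cdot\nabla P)=0\qquad\text{for all }P\in\mathcal P_k.\tag{4.2}$$
*Stage $k$* is the flow
$$\frac{dX_i}{d\tau}=-\nabla F_X(X_i).\tag{4.3}$$
It commutes with rotations and permutations. By (4.2) it conserves all moments of order at most $k$.

**Lemma 4.2 (Decay and stability).** *Let $k\ge2$.*

*(a) While $G\succeq I/2$, we have $-\frac d{d\tau}\|f_X\|\ge|dX/d\tau|_N\ge\|f_X\|$.*

*(b) Let $X,Y$ be solutions that are $k$-designs with all particles in $\mathcal A$. If the Hessians of $F_X$ and $F_Y$ have norm at most $\theta$ on $\mathcal A$, then $\frac d{d\tau}|X-Y|_N\lesssim\theta|X-Y|_N$.*

*Proof.* By (4.2),
$$-\tfrac12\tfrac d{d\tau}\|f\|^2=\zeta(\nabla f\cdot\nabla F)=\zeta(|\nabla F|^2)=|dX/d\tau|_N^2 .$$
This is at least $\frac12\|\nabla F\|^2\ge\|f\|^2$, which proves (a).

Any $x,y\in\mathcal A$ are joined inside $\mathcal A$ by a radial segment and a circular arc of total length at most $3|x-y|$. Hence
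$$|F_X(y)-F_X(x)-\nabla F_X(x)\cdot(y-x)|\lesssim\theta|x-y|^2,$$
and likewise for $F_Y$. Apply both bounds to the pairs $X_i,Y_i$ and average:
$$\tfrac12\tfrac d{d\tau}|X-Y|_N^2\le(\zeta_Y-\zeta_X)(F_X-F_Y)+C\theta|X-Y|_N^2.\tag{4.4}$$
The measures agree on $\mathcal P_k$, so the first term on the right is $-\|f_X-f_Y\|^2\le0$. □

We run the stages in order, starting each from the limit of the previous one. The first two are explicit.

Stage 0 translates the cloud, and its mean decays as $e^{-\tau}$. In stage 1, with $S=\zeta(xx^\top)$,
$$X_i'=(I-S)X_i,\qquad S'=2S(I-S).$$
Each eigenvalue of $S$ solves a logistic equation. Here $\nabla^2F=S-I$, and
$$\int_0^\infty(1-\lambda_{\min}(S))_+\,d\tau=\tfrac12\log_+\frac1{\lambda_{\min}(S(0))}.\tag{4.5}$$
The limit is a whitening of the initial cloud. It therefore equals $(OW_i)_{i\le N}$ for some orthogonal $O$, where
$$W_i=\widehat C^{-1/2}(Z_i-\bar Z)\tag{4.6}$$
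and $\bar Z,\widehat C$ are the sample mean and covariance of $Z$. By rotation equivariance, it suffices to study the remaining stages starting from $W$.

## 5 Concentration for symmetric Lipschitz clouds

The result of this section involves no dynamics. It shows that a symmetric Lipschitz image of a Gaussian sample has the spectral properties we need.

The group $O(d)\times S_N$ acts on clouds by a common rotation and by relabelling. For a fixed stage $2\le k\le p$, put
$$R_i=d^{-1/2}X_i\cdot\nabla F_\perp(X_i),\qquad \mathrm{osc}=\max_{i,j}|R_i-R_j|,$$
where $F=F_X$.

**Proposition 5.1 (Symmetric concentration).** *Let $\Omega\subset\mathbb R^{Nd}$ be an invariant Borel set with $\mathbb P(Z\in\Omega)\ge1-1/d$. Let $X:\Omega\to\mathbb R^{Nd}$ be equivariant and $L$-Lipschitz, with $L\lesssim1$, and suppose $\max_i\big||X_i|-|Z_i|\big|\le1/\ell$ on $\Omega$. There is $C_1=C_1(p)$ such that, on $\Omega$ minus a set of probability at most $e^{-\ell^2/2}$,*
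$$\|G-I\|_{\rm op}\le\tfrac14,\qquad [F_\perp]+\mathrm{osc}\le\ell^{C_1}\varepsilon.\tag{5.1}$$

*Proof.* Extend $X$ to all of $\mathbb R^{Nd}$ by Kirszbraun's theorem. Then average $g^{-1}X(gZ)$ over the group. The result, still called $X$, is equivariant, $L$-Lipschitz, and unchanged on $\Omega$.

Pisier's inequality [15] states that, for a locally Lipschitz map $\Psi$ into a finite-dimensional normed space,
$$\|\Psi(Z)-\mathbb E\Psi(Z)\|_{L^q}\le\tfrac\pi2\|D\Psi(Z)Z'\|_{L^q},$$
where $Z'$ is an independent copy of $Z$. By Jensen's inequality, increasing the covariance of a centered Gaussian vector increases every moment of every norm. Given $Z$, the vector $DX(Z)Z'$ has covariance at most $L^2I$. Thus, for smooth $\Psi$ of polynomial growth,
$$\|\Psi(X)-\mathbb E\Psi(X)\|_{L^q}\lesssim\|D\Psi(X)Z'\|_{L^q}.\tag{5.2}$$

*Step 1: the expected Gram matrix.* The function $|X_i|-|Z_i|$ is $(L+1)$-Lipschitz and is at most $1/\ell$ in modulus on $\Omega$. By Gaussian concentration, each of its fixed moments tends to zero, and $\omega(X_i)$ has uniformly sub-Gaussian tails.

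By equivariance, $X_i=|X_i|\vartheta$, where $\vartheta$ is uniform on the sphere and independent of $(|X_i|,|Z_i|)$. In particular $|Z_i|\vartheta$ has law $\gamma$. For $P\in\mathcal P_p$ write $P(r\vartheta)=\sum_jc_j(\vartheta)(r-\sqrt d)^j$. Lemma 4.1(a) gives $\sum_j\mathbb Ec_j^2\lesssim\|P\|^2$. Therefore
$$\mathbb E\big|P(X_i)-P(|Z_i|\vartheta)\big|^2=o(1)\|P\|^2,$$
uniformly in $P$ and $i$. Hence $\|\mathbb EG-I\|_{\rm op}=o(1)$.

*Step 2: fluctuations of the Gram matrix.* Let $\Phi=(h_\alpha)_{|\alpha|\le p}$ and $\omega_*=\max_i\omega(X_i)$. Then $DG(X)Z'=M+M^\top$, where
$$M=\sum_{i,a}Z'_{ia}M_{ia},\qquad M_{ia}=N^{-1}\Phi(X_i)\,\partial_a\Phi(X_i)^\top .$$
Lemma 4.1(b) gives $|\Phi|^2+\sum_a|\partial_a\Phi|^2\lesssim d^p\omega^{2p}$. Also $\zeta(|\nabla P|^2)\le p\|G\|_{\rm op}\|P\|^2$ on $\mathcal P_p$. Consequently
$$\sigma^2:=\max\Big\{\Big\|\sum M_{ia}M_{ia}^\top\Big\|_{\rm op},\Big\|\sum M_{ia}^\top M_{ia}\Big\|_{\rm op}\Big\}\lesssim\varepsilon^2\omega_*^{2p}\|G\|_{\rm op}.$$
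The Gaussian matrix-series bound [19] reads
$$\mathbb P(\|M\|_{\rm op}\ge u\mid Z)\le2\dim(\mathcal P_p)\,e^{-u^2/2\sigma^2}.$$
Let $b$ be the $L^{\ell^4}$ norm of $\|G-\mathbb EG\|_{\rm op}$. By (5.2) and Cauchy–Schwarz, $b\preccurlyeq\varepsilon\sqrt{2+b}$, so $b\preccurlyeq\varepsilon$. Markov's inequality now gives
$$\mathbb P\big(\|G-I\|_{\rm op}>\tfrac14\ \text{ or }\ \omega_*>\ell^3\big)\le2e^{-\ell^4}.\tag{5.3}$$

*Step 3: sensitivity of the driving polynomial.* Work in the region
$$\mathcal U=\{\|G-I\|_{\rm op}<\tfrac12,\ \omega_*<2\ell^3\}.$$
By (4.2), $\zeta(|\nabla F|^2)\le\zeta(|\nabla f|^2)$, so $\|F\|\lesssim\|f\|$. We have $\|f_\perp\|\le\|F_\perp\|\le\sqrt d\,[F_\perp]$. Lemma 4.1(b) gives $\|f_{\rm rad}\|\preccurlyeq1$, and then
$$m:=\max_i\big(|\nabla F(X_i)|+\|\nabla^2F(X_i)\|_{\rm op}\big)\preccurlyeq1+\sqrt d\,[F_\perp].$$

Let a dot denote differentiation in a direction $\xi$ with $\sum_i|\xi_i|^2=1$. Cauchy–Schwarz and (4.1) give $\|\dot f\|\lesssim N^{-1/2}$. Differentiating (4.2) gives
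$$\zeta(\nabla\dot Q\cdot\nabla P)=-\zeta(\nabla\dot f\cdot\nabla P)-\frac1N\sum_i\xi_i\cdot\big(\nabla^2F\,\nabla P+\nabla^2P\,\nabla F\big)(X_i).$$
Take $P=\dot Q$ and use $\zeta(|\nabla P|^2+\|\nabla^2P\|_{\rm F}^2)\lesssim\|P\|^2$. This yields $\|\dot Q\|\lesssim(1+m)N^{-1/2}$. In summary,
$$\|\dot f\|\lesssim N^{-1/2},\qquad\|\dot Q\|\preccurlyeq N^{-1/2}\big(1+\sqrt d\,[F_\perp]\big).\tag{5.4}$$
The extra factor $\sqrt d$ is harmless because $Q$ has degree at most $p$, one less than the bound for $f$. In particular, Lemma 4.1(b) gives
$$|\dot R_i|\preccurlyeq[F_\perp]+d^{p/2}\|\dot f\|+d^{(p-1)/2}\|\dot Q\|\preccurlyeq\varepsilon+[F_\perp].\tag{5.5}$$

*Step 4: concentration of the driving polynomial.* Choose a smooth invariant cutoff $0\le\chi\le1$, supported in $\mathcal U$, equal to one near $\{\|G-I\|_{\rm op}\le\frac14,\ \omega_*\le\ell^3\}$, and with $|\nabla\chi|\le\mathrm{poly}$. It exists because this set is at distance at least $1/\mathrm{poly}$ from $\mathcal U^c$.

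The polynomial $\mathbb E(\chi F)$ is rotation invariant, so $\mathbb E(\chi F_\perp)=0$. Permutation invariance gives $\mathbb E\,\chi(R_i-R_j)=0$.

Apply (5.2) with $q=\ell^2$. By (5.3), terms containing $\nabla\chi$ have $L^q$ norm at most $\mathrm{poly}\cdot e^{-\ell^2}\le\varepsilon$. Let $a$ be the $L^q$ norm of $\chi[F_\perp]$. Covariance comparison, (5.4) and Lemma 4.1(c) give
$$a\preccurlyeq\varepsilon+N^{-1/2}d^{p/2}+N^{-1/2}(1+\sqrt d\,a)\,d^{(p-1)/2}\lesssim\varepsilon(1+a).$$
Thus $a\preccurlyeq\varepsilon$. By (5.2) and (5.5), also $\|\chi(R_i-R_j)\|_{L^q}\preccurlyeq\varepsilon$. Markov's inequality, a union bound over $i,j$, and (5.3) prove (5.1). □

## 6 All-time control of the stage flows

We now show that the hypotheses and conclusions of Proposition 5.1 sustain each other along the dynamics.

**Proposition 6.1 (Convergence of the stages).** *With probability at least $1-e^{-c\ell^2}$, the successive stages $X^2,\dots,X^p$ started from $W$ are global, and $X^k(\infty)$ is a $(k+1)$-design. At all times,*
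$$\|G-I\|_{\rm op}\le\tfrac25,\qquad\max_i\big||X_i^k|-\sqrt d\big|\le\ell+1.$$
*Moreover,*
$$\int_0^\infty\sup_{\mathcal A}\|\nabla^2F_{X^k(\tau)}\|_{\rm op}\,d\tau\le1,\qquad|X^k(T)-X^k(\infty)|_N\le\mathrm{poly}\cdot e^{-T},\tag{6.1}$$
*and $|X^p(\infty)-Z|_N\preccurlyeq\varepsilon\sqrt d$.*

*Proof. Step 1: the initial event.* Let $\Omega_0$ be the event on which
$$\|\widehat C-I\|_{\rm op}+|\bar Z|\le\ell\sqrt{d/N},\qquad\max_i\big||Z_i|-\sqrt d\big|\le\ell,$$
and $|\zeta_Z(P)-\gamma(P)|\le\ell^{p+2}N^{-1/2}\|P\|$ for every radial $P\in\mathcal P_{p+1}$. The radial polynomials form a space of bounded dimension. Gaussian concentration and hypercontractivity therefore give $\mathbb P(\Omega_0^c)\le e^{-c\ell^2}$. The event $\Omega_0$ is invariant.

On $\Omega_0$ we have $|W_i-Z_i|\preccurlyeq d/\sqrt N\le\varepsilon$. For two samples in $\Omega_0$, the covariances differ in Frobenius norm by $\lesssim|Z-\widetilde Z|_N$, and so do their inverse square roots. Hence $Z\mapsto W$ is Lipschitz on $\Omega_0$ with an absolute constant.

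*Step 2: consequences of a bootstrap bound.* Consider the relaxed form of (5.1):
$$\|G-I\|_{\rm op}\le\tfrac13,\qquad[F_\perp]+\mathrm{osc}\le2\ell^{C_1}\varepsilon.\tag{6.2}$$
Suppose that $Z\in\Omega_0$, that stage $k$ starts with $\big||X_i|-|Z_i|\big|\preccurlyeq\varepsilon$, and that (6.2) holds on $[0,\tau_1)$ with $\tau_1\le T$. We claim that on $[0,\tau_1)$,
$$\max_i\big||X_i|-|Z_i|\big|+\sup_{\mathcal A}\|\nabla^2F\|_{\rm op}\preccurlyeq\varepsilon.\tag{6.3}$$
By continuity it suffices to prove this while all particles remain in $\mathcal A$.

Let $\bar R$ be the average of the $R_i$ and put $a=\bar R/\sqrt d$. Then $|a|\lesssim[F_\perp]\preccurlyeq\varepsilon$. Decompose
$$F=F_1+f_{\rm rad}+P,\qquad F_1=F_\perp-\tfrac a2|x|^2,\qquad P=Q_{\rm rad}+\tfrac a2|x|^2 .$$
Since $k\ge2$, the radial polynomial $P$ belongs to $\mathcal P_k$. Write $\partial_r$ for the radial derivative. The identity
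$$d^{-1/2}X_i\cdot\nabla F_1(X_i)=R_i-\bar R-a\,\frac{|X_i|^2-d}{\sqrt d}$$
shows that $|\partial_rF_1(X_i)|\preccurlyeq\varepsilon$.

By (4.2), $\zeta(\partial_rP\,\partial_rF)=0$. With $u=\partial_r(f_{\rm rad}+P)$, it follows that
$$\tfrac12\tfrac d{d\tau}\|f_{\rm rad}\|^2=-\zeta(\partial_rf_{\rm rad}\,\partial_rF)=-\zeta\big(u(u+\partial_rF_1)\big)\le\tfrac14\zeta\big((\partial_rF_1)^2\big)\preccurlyeq\varepsilon^2.$$
At the start of the stage, $\|f_{\rm rad}\|\preccurlyeq\varepsilon$ by the definition of $\Omega_0$ and Lemma 4.1(b). Since $T=\ell^2$, the bound $\|f_{\rm rad}\|\preccurlyeq\varepsilon$ persists.

The same orthogonality gives
$$\zeta(|\nabla P|^2)\le\zeta\big((\partial_rF_1+\partial_rf_{\rm rad})^2\big)\preccurlyeq\varepsilon^2,$$
so $\|P-\gamma(P)\|\preccurlyeq\varepsilon$. By Lemma 4.1(b), both $|\partial_rF(X_i)|$ and $\sup_{\mathcal A}\|\nabla^2F\|_{\rm op}$ are $\preccurlyeq\varepsilon$. Integrating the radial velocity proves (6.3).

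Suppose now that $\tau_1=T$. Lemma 4.2(a) gives $\|f(T)\|\le\mathrm{poly}\cdot e^{-T}$. This number also bounds the remaining path length as long as $G\succeq I/2$. Such a short path changes $G$ by $o(1)$, so the flow is global and converges to a $(k+1)$-design.

After time $T$, the bound $\|F\|\lesssim\|f\|$ shows that the Hessian integral is at most $\mathrm{poly}\cdot e^{-T}$. This proves (6.1) and the radius hypothesis for the next stage. The total length of the stage is at most $\|f(0)\|\preccurlyeq\varepsilon\sqrt d$.

*Step 3: closing the bootstrap.* Let $\Omega_{k,\tau}\subset\Omega_0$ be the event on which (6.2) holds on $[0,T)$ in stages $2,\dots,k-1$ and on $[0,\tau)$ in stage $k$. This event is invariant, and $Z\mapsto X^k(\tau)$ is equivariant on it.

Apply Lemma 4.2(b) to any two samples in $\Omega_{k,\tau}$. By Steps 1 and 2, the map $Z\mapsto X^k(\tau)$ has Lipschitz constant $\lesssim1$ there and changes radii by at most $1/\ell$. So Proposition 5.1 applies whenever $\mathbb P(\Omega_{k,\tau})\ge1-1/d$.

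Outside a further set of probability $e^{-\ell^2/2}$, the stronger bound (5.1) then holds at time $\tau$. The quantities in (6.2) change at rate at most $\mathrm{poly}$, and $\varepsilon\ge d^{-\kappa}$. Thus (6.2) continues to hold for a deterministic time $1/\mathrm{poly}$.

Induct over a grid with this mesh, through all stages. The total discarded probability is at most $\mathbb P(\Omega_0^c)+\mathrm{poly}\cdot e^{-\ell^2/2}$. This stays below $1/d$, as the induction requires. Step 2 gives all the conclusions. □

## 7 From the stage flows to SVGD

This section is deterministic. It gives a singular-perturbation argument with polynomial constants and finishes the proofs of Theorems 2.1 and 2.2.

Put
$$e_\beta=\frac{(\zeta-\gamma)(y^\beta)}{\sqrt{\beta!}},\qquad E_m(x)=\sum_{|\beta|=m}e_\beta\frac{x^\beta}{\sqrt{\beta!}}=\frac{(\zeta-\gamma)\big((x^\top y)^m\big)}{m!}.$$
We identify a polynomial without constant term with its coefficients in the basis $x^\beta/\sqrt{\beta!}$, and write $|\cdot|$ for their Euclidean norm. On $\mathcal P_{p+1}$ this norm is comparable to $\|\nabla\,\cdot\,\|$ up to a factor $\mathrm{poly}$.

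The integral in (2.1) vanishes when $\zeta$ is replaced by $\gamma$. For the polynomial kernel, set $w_n=\eta^np!/(p-n)!$. Expanding the kernel gives
$$v=-\nabla U+x\sum_{m=1}^{p-1}w_{m+1}E_m,\qquad U=\sum_{m=1}^{p+1}w_{m-1}E_m.\tag{7.1}$$

For the Gaussian kernel, set $w_n=\eta^n$. Let $\lambda(dy)=e^{-\eta|y|^2/2}(\zeta-b\gamma)(dy)$, with $b$ chosen so that $\lambda$ has mass zero. Direct calculation gives
$$v=e^{-\eta|x|^2/2}\{-(1+\eta)\nabla U_\infty+\eta^2xU_\infty\},\qquad U_\infty(x)=\eta^{-1}\lambda\big(e^{\eta x^\top y}\big).$$

Take $\tilde e_\beta=e_\beta$ in the first case and $\tilde e_\beta=\lambda(y^\beta)/\sqrt{\beta!}$ in the second. In both cases let $U$ have coefficients $w_{|\beta|-1}\tilde e_\beta$ for $1\le|\beta|\le p+1$. For clouds of polynomial size and $B$ large,
$$|\tilde e-e|+|D\tilde e-De|\le\mathrm{poly}\cdot\eta,\qquad|v+\nabla U|_N\le\mathrm{poly}\cdot(\eta|U|+\eta^{p+1}).\tag{7.2}$$
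Here $D$ differentiates with respect to the cloud, and vector fields are evaluated at the particles.

Work on the event of Proposition 6.1. Let $X^0,\dots,X^p$ now denote all the stages started from the actual initial cloud, including the rotation $O$ from Section 4. Put $X^{p+1}(0)=X^p(\infty)$. Write $Y$ for the SVGD solution, and define
$$t_k=T\sum_{n<k}w_n^{-1},\qquad\delta=\sqrt\eta+e^{-T},\qquad\Delta_k^2=\sum_{1\le|\beta|\le k}\frac{w_{|\beta|-1}}{w_{k-1}}\,\tilde e_\beta(Y(t_k))^2,$$
with $\Delta_0=0$.

**Lemma 7.1 (Tracking).** *If $B$ is large, then for $0\le k\le p+1$,*
$$|Y(t_k)-X^k(0)|_N+\Delta_k\le\mathrm{poly}\cdot\delta.\tag{7.3}$$

*Proof.* The case $k=0$ is trivial. Assume (7.3) for some $k\le p$. Use the time $\tau=w_k(t-t_k)\in[0,T]$ and write $X=X^k(\tau)$.

Let $\widehat F_Y=E_{k+1}+Q_*(Y)$, with $Q_*(Y)\in\mathcal P_k$ determined by (4.2). On $k$-designs, $E_{k+1}-f\in\mathcal P_k$, so $\widehat F$ and $F$ have the same gradient. Let $H$ be the matrix of the form $P\mapsto\zeta_Y(|\nabla P|^2)$ on polynomials in $\mathcal P_k$ without constant term.

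We argue until the first time $|Y-X|_N=d^{-C_0}$, where $C_0=C_0(p,\kappa)$ is large. Inside this tube, Proposition 6.1 and the explicit first two stages give three facts:

- $H\succeq I/\mathrm{poly}$.
- $|Q_*|+|DQ_*|\le\mathrm{poly}$.
- On the segments $[X_i,Y_i]$, the Hessians of $\widehat F_X$ and $\widehat F_Y$ are at least $-\theta(\tau)I$, where $\int_0^T\theta\,d\tau\le C(p,\kappa)\ell$. This uses (4.5) and (6.1).

Let $\bar e=(\tilde e_\beta)_{1\le|\beta|\le k}$ and $\Lambda=\mathrm{diag}(w_{|\beta|-1}/w_k)$, so that $\|\Lambda^{-1}\|_{\rm op}\lesssim\eta$. The defect $z=\Lambda\bar e-Q_*(Y)$ compares the actual low-degree force with the exact constraint force. For $k=0$, take $z=0$. By (7.2) and (4.2),
$$Y'=-\nabla(\widehat F_Y+z)+O\big(\mathrm{poly}\cdot\eta(1+|z|)\big),\qquad\bar e'=-Hz+O\big(\mathrm{poly}\cdot\eta(1+|z|)\big).$$
For $B$ large it follows that
$$(z^\top\Lambda^{-1}z)'=2z^\top\bar e'-2z^\top\Lambda^{-1}Q_*'\le-|z|^2/\mathrm{poly}+\mathrm{poly}\cdot\eta^2.$$

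Put $\varphi=(z^\top\Lambda^{-1}z+\eta^3)^{1/2}$. Then $\eta^{3/2}\le\varphi\lesssim\sqrt\eta\,(|z|+\eta)$, and hence
$$\varphi'\le-\frac{|z|}{\mathrm{poly}\cdot\sqrt\eta}+\mathrm{poly}\cdot\sqrt\eta,\qquad\varphi'\le-\frac{\varphi}{\mathrm{poly}\cdot\eta}+\mathrm{poly}\cdot\sqrt\eta .$$
The induction hypothesis gives $\sqrt\eta\,\varphi(0)\le\mathrm{poly}\cdot\delta$. Integrating the first inequality gives
$$\int|z|\,d\tau\le\mathrm{poly}\cdot\delta.\tag{7.4}$$

Next repeat the derivation of (4.4), using Taylor's formula on the segments. Since $X$ is a $k$-design,
$$(\zeta_Y-\zeta_X)(\widehat F_X-\widehat F_Y)\le|e_{\le k}(Y)|\,|Q_*(X)-Q_*(Y)|,$$
because the terms of degree $k+1$ contribute minus a sum of squares. Also $|e_{\le k}(Y)|\le\mathrm{poly}\cdot\eta(1+|z|)$. Therefore
$$\tfrac d{d\tau}|Y-X|_N\le\theta|Y-X|_N+\mathrm{poly}\cdot(|z|+\eta).$$
Gronwall's inequality and (7.4) give $|Y-X|_N\le\mathrm{poly}\cdot\delta$. For large $B$ and $d$, the solution never leaves the tube.

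Finally, the second inequality for $\varphi$, with $e^{-s}\le1/s$, gives $\varphi(T)\le\mathrm{poly}\cdot\delta$. The cloud $X^k(T)$ is within $\mathrm{poly}\cdot e^{-T}$ of the $(k+1)$-design $X^{k+1}(0)$. Thus
$$\Delta_{k+1}\le\varphi(T)+|\Lambda^{-1/2}Q_*|+|(\tilde e_\beta)_{|\beta|=k+1}|\le\mathrm{poly}\cdot\delta,$$
which completes the induction. □

*Proof of Theorem 2.2.* Take $t_*=t_{p+1}$. By Lemma 7.1, $Y(t_*)$ is within $\mathrm{poly}\cdot\delta$ of a $(p+1)$-design. Its moment errors are at most $\mathrm{poly}\cdot\delta$, which is below $d^{-\kappa}$ for large $B$ and $d$. □

*Proof of Theorem 2.1.* Again take $t_*=t_{p+1}$, and put
$$\mathcal E=\tfrac12\sum_{1\le|\beta|\le p+1}w_{|\beta|-1}e_\beta^2 .$$
Then $\dot{\mathcal E}=\zeta(\nabla U\cdot v)$. Lemma 7.1 gives $(\mathcal E(t_*)/w_p)^{1/2}\le\mathrm{poly}\cdot\delta$.

While $Y$ stays within $d^{-C_0}$ of $X^p(\infty)$, we have $G\succeq I/2$, so $|\nabla U|_N^2\ge\frac12\|\nabla U\|^2$. The top-degree monomial and Hermite coefficients of $U$ coincide. Hence
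$$|\nabla U|_N^2\gtrsim w_p^2\sum_{|\beta|=p+1}e_\beta^2+\frac{|U|^2}{\mathrm{poly}}\gtrsim w_p\,\mathcal E,$$
where the last step uses $w_{p-1}/w_p\gtrsim d^B$.

By (7.1), $|v+\nabla U|_N\le\mathrm{poly}\cdot\eta^2|U|\le\frac12|\nabla U|_N$. Therefore
$$\dot{\mathcal E}\le-\tfrac12|\nabla U|_N^2\le-c\,w_p\mathcal E,\qquad|v|_N\lesssim-\tfrac d{dt}(\mathcal E/w_p)^{1/2}.$$
The path length after any time $t\ge t_*$ is at most $\mathrm{poly}\cdot\delta\,e^{-c\eta^p(t-t_*)}$. So $Y$ never leaves this neighborhood, and it converges to a cloud with $\mathcal E=0$ and $G\succeq I/2$. This proves (ii). The radius bound in (i) and the distance bound (iii) follow from Proposition 6.1, after enlarging $A$. □

## 8 Why the particle count is sharp

We prove Proposition 2.3 by testing a design against a polynomial built from the sample.

The rank bound holds because $G$ is a sum of $N$ rank-one matrices. For the distance bound we may take $O=I$, since rotations preserve designs.

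Choose $p+1$ disjoint blocks of $d_1=\lfloor d/(p+1)\rfloor$ coordinates. Let $x^a$ range over the monomials with one factor from each block, and put
$$g(x)=\sum_a\zeta_Z(x^a)\,x^a .$$
Then $\gamma(g)=0$ and
$$\zeta_Z(g)=N^{-2}\sum_{i,j}\prod_{b=1}^{p+1}\langle Z_i^{(b)},Z_j^{(b)}\rangle,$$
where $Z_i^{(b)}$ is block $b$ of $Z_i$. The diagonal terms contribute $(1+o_{\mathbb P}(1))d_1^{p+1}/N$. The terms indexed by distinct unordered pairs are centered and uncorrelated, with total variance at most $2d_1^{p+1}/N^2$. Thus $\zeta_Z(g)\gtrsim d\varepsilon^2$ with probability $1-o(1)$. Here $\varepsilon=(d^p/N)^{1/2}$ need not be small.

Al-Ghattas, Chen and Sanz-Alonso [1] prove that, for every $N$ and $d$,
$$\mathbb E\Big\|\frac1N\sum_iZ_i^{\otimes(p+1)}-\mathbb EZ_1^{\otimes(p+1)}\Big\|_{\rm inj}\lesssim\sqrt{d/N}+d^{(p+1)/2}/N,$$
where $\|\cdot\|_{\rm inj}$ is the injective tensor norm. The coefficient tensor of $g$ is a restriction of this centered tensor. So, with probability at least $0.95$,
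$$\sup_{|x|\le2\sqrt d}|\nabla g(x)|\lesssim\sqrt d\,(\varepsilon+\varepsilon^2).$$

All $Z_i$ lie in this ball with probability $1-o(1)$. Every design $X$ in the ball has $\zeta_X(g)=0$, and hence
$$d\varepsilon^2\lesssim\sqrt d\,(\varepsilon+\varepsilon^2)\,|X-Z|_N .$$
It follows that $|X-Z|_N^2\gtrsim d\min\{1,\varepsilon^2\}$. □

## 9 Non-Gaussian initialization

Rotational symmetry is unavailable for a general initial law. In fixed dimension, entropy protects the rank instead.

*Proof of Theorem 2.4.* The Hermite relations
$$(y_a-\partial_a)h_\alpha=\sqrt{\alpha_a+1}\,h_{\alpha+\mathbf 1_a},\qquad\partial_ah_{\alpha+\mathb 1_a}=\sqrt{\alpha_a+1}\,h_\alpha,$$
where $\mathbf 1_a$ is the $a$th unit multi-index, turn (2.1) into
$$v=-\nabla F,\qquad F=\sum_{1\le|\beta|\le p+1}\zeta(h_\beta)h_\beta .$$
Consequently,
$$\tfrac12\tfrac d{dt}\|F\|^2=-\zeta(|\nabla F|^2)\le-\lambda_{\min}(G)\|F\|^2.\tag{9.1}$$
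In particular $\|F\|$ is bounded uniformly in $N$ and $t$. So is $\zeta(|x|^j)$, where $j$ is the even member of $\{p,p+1\}$. Solutions are therefore global and have bounded $p$th moments.

Define
$$2c=\inf\{\nu(P^2):P\in\mathcal P_p,\ \|P\|=1,\ \mathrm{KL}(\nu\|\gamma)\le\mathrm{KL}(\rho_0\|\gamma)\}.$$
Entropy sublevels are weakly compact, so the infimum is attained. It is positive, because a law with a density cannot be supported on the zero set of a nonzero polynomial.

Suppose that, for infinitely many $N$, there is a first time $t_N\ge0$ with $\lambda_{\min}(G)\le c$. Until then, (9.1) gives $\|F_t\|\le Ce^{-ct}$. Reparametrize by $s=1-e^{-ct}$ and freeze the particles after $t_N$. They then solve
$$X_i'=-\nabla F_s^N(X_i),\qquad0\le s\le1,$$
with polynomials $F_s^N$ whose coefficients are uniformly bounded.

Put $J_i=-\int_0^1\Delta F_s^N(X_i(s))\,ds$. The moment bound gives
$$\frac1N\sum_i\Big(\sup_s|X_i(s)|+|J_i|^{p/(p-1)}\Big)\le C.\tag{9.2}$$
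Also $\zeta(x\cdot\nabla F-\Delta F)=\sum_\beta|\beta|\,\zeta(h_\beta)^2\ge0$. Integrating this in time gives
$$\frac1N\sum_iJ_i\ge\tfrac12|X(1)|_N^2-\tfrac12|X(0)|_N^2.\tag{9.3}$$

Paths that stay in a fixed ball are uniformly Lipschitz. By (9.2), the empirical laws of $(X_i(\cdot),J_i)$ are therefore tight. Pass to a subsequence along which they converge to the law of a pair $(\Xi(\cdot),J)$, and along which the coefficients of $F^N$ converge weak-* in $L^\infty[0,1]$ to those of some $F^\infty$. Passing to the limit in the integral equations gives
$$\Xi(0)\sim\rho_0,\qquad\Xi'=-\nabla F^\infty_s(\Xi),\qquad J=-\int_0^1\Delta F^\infty_s(\Xi(s))\,ds .$$

The time-one map of this equation is a diffeomorphism from its open domain onto its image. That domain has full $\rho_0$-measure. By Liouville's formula, $J$ is the log-Jacobian at $\Xi(0)$. The law $\nu$ of $\Xi(1)$ therefore satisfies
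$$\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\rho_0\|\gamma)+\tfrac12\mathbb E|\Xi(1)|^2-\tfrac12\mathbb E|\Xi(0)|^2-\mathbb EJ\le\mathrm{KL}(\rho_0\|\gamma).$$
The inequality follows from (9.3), Fatou's lemma, convergence of the initial second moments, and the uniform integrability in (9.2).

At time $t_N$, however, some unit polynomial $P_N\in\mathcal P_p$ has $\zeta(P_N^2)\le c$. A subsequential limit $P$ has $\nu(P^2)\le c$. This contradicts the definition of $c$.

Thus $G\succeq cI$ at all times once $N$ is large. By (9.1), $\|F_t\|\le Ce^{-ct}$, and the path length after time $t$ is at most $\|F_t\|/\sqrt c$. The limit is a $(p+1)$-design.

Finally, let $\delta_d(p)$ be the supremum of $W_2(\nu,\gamma)$ over all laws $\nu$ that match the moments of $\gamma$ up to order $p+1$. Any sequence of such laws with $p\to\infty$ converges weakly to $\gamma$ by the method of moments. Its second moments equal those of $\gamma$, so it converges in $W_2$. Hence $\delta_d(p)\to0$. □

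## 10 Related work and positioning

We separate here what was known about the problem from the techniques we have borrowed.

The closest result is the fixed-point theorem of Liu and Wang [12]. The dynamical results in [13], [20] and the finite-rank part of Balasubramanian, Banerjee and Korba [3] rely on closure at order two. General finite-particle bounds [4, 17] control Stein discrepancies, with rates down to order $N^{-1/2}$ for time averages. Teolis and de Hoop [18] prove last-iterate consistency for a target-adapted kernel on compact manifolds. We know of no earlier proof that finite-particle SVGD converges to exact Gaussian moment matching beyond order two.

Small Gaussian cubature rules are known by other means. Kuperberg [10] builds them from codes, and Dillon [7] studies designs of fixed strength in high dimension. We claim no new record for their size. Our result is that SVGD produces them from a random cloud.

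Several ingredients have precedents.

- The separation of degrees for wide kernels is the flat limit of kernel matrices [5], and the threshold $d^p$ appears in kernel regression [8].
- Using a path-length bound to preserve a Gram matrix is standard in overparametrized optimization [14]. We use it only once the residual is already very small.
- Lipschitz dependence on Gaussian data is central to work on spin-glass algorithms [9].
- The self-bounding estimate for $G$ follows Rudelson [16], with Pisier's inequality in place of independence.
- Spectral kernels that turn SVGD into a discrepancy gradient flow [2] appear in Chewi et al. [6] and in [18].

The new step is the loop in Sections 5 and 6, where symmetry replaces moment closure.

## 11 Implications and limitations

Above $d^p$ particles, up to logarithms, SVGD can turn a Gaussian sample into an exact rule of degree $p+1$ while moving particles by $o(\sqrt d)$ in root mean square, modulo rotation. For $N\le d^p$, with probability at least $0.9$, no rule in the ball of radius $2\sqrt d$ is that close. Smaller rank-deficient designs can exist, and we do not prove that SVGD never finds them.

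The target is the standard Gaussian and time is continuous. Theorems 2.1 and 2.2 need a fixed degree, Gaussian initialization and a polynomially wide kernel. They do not cover the median bandwidth, and the exponents $A,B$ are not optimized. Theorem 2.2 makes no claim after $t_*$. Theorem 2.4 needs no small parameter, but it gives no quantitative bound on $N_0$.

## 12 Conclusion

The preserved shape found in [20] is a feature of degree one. For the standard Gaussian target, suitable kernels of degree $p$ drive a finite cloud to match all moments up to order $p+1$. With a wide polynomial kernel and Gaussian initialization in high dimension, they do so with as few particles as full rank allows, up to logarithms.

## References

[1] O. Al-Ghattas, J. Chen, and D. Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

[2] M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

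[3] K. Balasubramanian, S. Banerjee, and A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.

[4] S. Banerjee, K. Balasubramanian, and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

[5] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 42, 2021.

[6] S. Chewi, T. Le Gouic, C. Lu, T. Maunu, and P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.

[7] T. Dillon. Fixed-strength spherical designs. Preprint, 2025.

[8] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

[9] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *FOCS*, 2022.

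[10] G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM Journal on Numerical Analysis*, 44, 2006.

[11] Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

[12] Q. Liu and D. Wang. Stein variational gradient descent as moment matching. *NeurIPS*, 2018.

[13] T. Liu, P. Ghosal, K. Balasubramanian, and N. S. Pillai. Towards understanding the dynamics of Gaussian–Stein variational gradient descent. *NeurIPS*, 2023.

[14] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

[15] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, Springer, 1986.

[16] M. Rudelson. Random vectors in the isotropic position. *Journal of Functional Analysis*, 164, 1999.

[17] J. Shi and L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. *NeurIPS*, 2023.

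[18] T. Teolis and M. V. de Hoop. Target-adapted Green-Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[20] *Uniform-in-Time Particle Convergence for Projected Gaussian SVGD.* AI-generated manuscript from the research pipeline of C. Liu and H. Li.
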